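\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cent}{\mathcal{C}^{\mathrm{ent}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}[lemm]{Theorem}
\newtheorem{coro}[lemm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Strong converse for degraded broadcast channels]{A Short Proof of the
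Strong Converse Bound for Classical-Quantum Degraded Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider degraded broadcast channels with a finite classical input and two
finite-dimensional quantum outputs. The second-order strong converse bound of
Cheng, Datta and Rouz\'e states that the rates of a code of length $n$ with
maximal error $\eps<1$ exceed the entropic outer bound of Yard, Hayden and
Devetak by at most an explicit term of order $n^{-1/2}$. We give a short proof
of this bound, of the Fano-type inequality behind it, and of the resulting
exponential strong converse, with the same constants (in natural logarithms).
Quantum reverse hypercontractivity is replaced by the inequality
$PA^\lambda P\le(A+\lambda PAP)^\lambda$, for a positive semi-definite matrix
$A$, an orthogonal projection $P$ and $0<\lambda<1$. This inequality follows
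from the three-lines theorem and is applied to one channel use at a time. The
bound on the rates also holds under the average error criterion.
\end{abstract}

\maketitle

\section{Introduction}

In a broadcast channel \cite{Cov72}, one sender (Alice) addresses two receivers
(Bob and Charlie) with a single signal. The channel is \emph{degraded} if
Charlie's output can be simulated from Bob's. For classical degraded channels,
Bergmans \cite{Ber73} and Gallager \cite{Gal74} determined the rate pairs at
which the error probability can be made to vanish. Ahlswede, G\'acs and K\"orner
\cite{AGK76} proved the \emph{strong converse}: outside the capacity region, the
maximal error tends to one. Liu, van Handel and Verd\'u \cite{LHV18} sharpened
this to a bound with a remainder of order $n^{-1/2}$ at blocklength $n$. Their
method is to smooth the decoding tests, insert them into the variational formula
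for the relative entropy, and control them by reverse hypercontractivity.

This paper concerns the \emph{classical-quantum degraded broadcast channel}
(c-q DBC), in which a letter $x$ produces a state $\rho^x_{BC}$ of two
finite-dimensional systems. Yard, Hayden and Devetak \cite{YHD11} showed that
its capacity region lies in the closure $\Cent$ of the set of non-negative pairs
$(R_B,R_C)$ such that
\begin{equation}\label{eq:region}
R_B\le I(X;B|U)_\omega,\qquad R_C\le I(U;C)_\omega
\end{equation}
for some state
\begin{equation}\label{eq:omega}
\omega_{UXBC}=\sum_{x}p(x)\,\rho_U^x\otimes\proj{x}\otimes\rho^x_{BC}.
\end{equation}
Here $p$ is a probability distribution and the $\rho^x_U$ are states of a
quantum system $U$ of arbitrary finite dimension. Cheng, Datta and Rouz\'e
\cite{CDR19} adapted the method of \cite{LHV18} to this setting. Their main
theorem is a second-order strong converse bound for the outer region $\Cent$,
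restated below as Theorem~\ref{theo:main}.

Their argument rests on the tensorized quantum reverse hypercontractivity of
Beigi, Datta and Rouz\'e \cite{BDR18}. This involves weighted non-commutative
$L_p$ norms, the tensorization of a modified logarithmic Sobolev inequality, and
a quantum Stroock--Varopoulos inequality. To apply it, they use the
Araki--Lieb--Thirring inequality, a variational formula for the measured R\'enyi
divergence, and a limit in the R\'enyi order. There is also a reason beyond
economy to look for another proof. Wu \cite[Remark~5.4]{Wu26} recently observed
that the reverse hypercontractivity statement of \cite{BDR18} fails for
exponents of opposite signs, and this is the range used in \cite{CDR19} (see
Remark~\ref{rem:RHC}).

We prove the theorem without any of these tools. We keep the smoothing strategy
of \cite{LHV18,BDR18,CDR19} and the single-letterization of \cite{Gal74,YHD11}.
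The new step is a matrix inequality, Lemma~\ref{lemm:matrix}, which controls the
smoothed test by simple iteration. Apart from linear algebra and Jensen's
inequality, the proof uses only Hadamard's three-lines theorem and textbook
properties of the entropy.

The iteration uses a product of local projections on a purifying space. Such
projections are also central to the recent strong converses for point-to-point
quantum channels. Beigi and Tomamichel \cite{BT26} approximate their product by
a low-degree polynomial to obtain blowing-up lemmas. Cheng and Tomamichel
\cite{CT26} impose them one at a time and use the continuity of the conditional
entropy. We do not know how to obtain Theorem~\ref{theo:main} from either
method; already classically, blowing up loses a logarithmic factor in the
second-order term \cite[Appendix~A]{LHV18}. Our use of the three-lines theorem
is modelled on the classical interpolation proofs of Heinz-type inequalities,
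for which see \cite{GLST14} and the references there.

\medskip
\textbf{Organization of the paper:} Section~\ref{sec:notation} fixes the
notation and the coding task, and Section~\ref{sec:results} summarizes the
results. Section~\ref{sec:Fano} contains the new argument, which proves the
Fano-type inequality. Section~\ref{sec:DBC} deduces the strong converse. The
appendices give the standard single-letterization and the extension to the
average error.

\section{Notations and Definitions}\label{sec:notation}

All Hilbert spaces are finite-dimensional and all alphabets are finite. We write
$d_B=\dim\cH_B$, $B^i=B_1\cdots B_i$, and $\|\cdot\|$ for the operator norm. An
operator acts as the identity $\I$ on any system that is not indicated.
Logarithms are natural.\footnote{Although \cite{CDR19} introduces entropies and
rates in base $2$, its constants and its error exponent are computed with
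$\log\e^t=t$. We therefore read its statements in nats. Converting them to bits
multiplies the square-root terms by $\sqrt{\log_2\e}$.}

The von Neumann entropy is denoted by $H$, and the relative entropy by
$D(\rho\|\sigma)=\Tr[\rho(\log\rho-\log\sigma)]$. As usual,
$H(A|B)=H(AB)-H(B)$, $I(A;B)=H(A)-H(A|B)$ and $I(A;B|C)=H(A|C)-H(A|BC)$. We use
the following textbook facts \cite{Wil17}. The entropy is concave and
subadditive. Applying a quantum channel to both arguments does not increase $D$,
and so applying a channel to $B$ does not decrease $H(A|B)$.

A well-known consequence is that, for states $\rho,\sigma$ with
$D(\rho\|\sigma)<\infty$ and any $G>0$,
\begin{equation}\label{eq:var}
\Tr[\rho\log G]-D(\rho\|\sigma)\le\log\Tr[\sigma G].
\end{equation}
Indeed, measure $\rho$ and $\sigma$ in an eigenbasis of $G$, with eigenvalues
$g_j$, and call the outcome distributions $(a_j)$ and $(b_j)$. By data
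processing, the left-hand side is at most $\sum_j a_j\log(g_jb_j/a_j)$. By
Jensen's inequality, this is at most $\log\sum_j g_jb_j$.

Our one analytic tool is the \emph{three-lines theorem}. Let $F$ be a
matrix-valued function that is bounded and continuous on the strip
$0\le\re z\le1$ and holomorphic in its interior. If $\|F(z)\|\le1$ on both
boundary lines, then $\|F(z)\|\le1$ on the whole strip. This is the scalar
theorem \cite[Theorem~12.8]{Rud87} applied to $\langle u|F(z)|v\rangle$ for unit
vectors $u,v$.

\subsection{Classical-quantum broadcast channels and codes}

\begin{defn}
A \emph{c-q DBC} is a map $x\mapsto\rho^x_{BC}$ from a finite set $\cX$ to the
states on $\cH_B\otimes\cH_C$, such that some quantum channel $\cN$ satisfies
$\cN(\rho^x_B)=\rho^x_C$ for all $x$. In $n$ uses, the input $x^n$ produces
$\rho^{x^n}_{B^nC^n}=\rho^{x_1}_{BC}\otimes\cdots\otimes\rho^{x_n}_{BC}$.
\end{defn}

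For $R_B,R_C\ge0$, an \emph{$(n,R_B,R_C)$ code} has message sets $\cM$ and $\cK$
with $\log|\cM|\ge nR_B$ and $\log|\cK|\ge nR_C$. It consists of codewords
$x^n(m,k)\in\cX^n$ and of POVMs $\{\Pi^m_{B^n}\}_{m\in\cM}$ and
$\{\Pi^k_{C^n}\}_{k\in\cK}$. The pair $(m,k)$ is decoded correctly with
probability
\[
s(m,k):=\Tr\big[\rho^{x^n(m,k)}_{B^nC^n}\,(\Pi^m_{B^n}\otimes\Pi^k_{C^n})\big].
\]
The \emph{maximal error} $p_{\max}$ and the \emph{average error}
$p_{\mathrm{avg}}$ are the maximum and the uniform average of $1-s(m,k)$. A code
with $p_{\max}\le\eps$ is an \emph{$(n,R_B,R_C,\eps)$ code}. The
\emph{$\eps$-capacity region} $\cC(\eps)$ is the closure of the set of pairs
$(R_B,R_C)$ that admit a sequence of $(n,R_B,R_C)$ codes with
$\limsup_{n\to\infty}p_{\max}\le\eps$.

\section{Main Results}\label{sec:results}

We give new proofs of the following statements of \cite{CDR19}, for every
c-q DBC.

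\medskip\noindent
\textbf{Result 1 [Second-order strong converse, Theorem~\ref{theo:main} and
Corollary~\ref{coro:sc}].} Let $\eps\in(0,1)$ and $L=\log\frac1{1-\eps}$. The
rates of an $(n,R_B,R_C,\eps)$ code satisfy \eqref{eq:region}, for some state
\eqref{eq:omega}, up to additive terms $2\sqrt{dL/n}+L/n$, with $d=d_B$ and
$d=d_C$ respectively. In particular, $\cC(\eps)\subseteq\Cent$.

\medskip\noindent
\textbf{Result 2 [Exponential convergence, Corollary~\ref{coro:exp}].} If
$(R_B,R_C)\notin\Cent$, then every $(n,R_B,R_C)$ code has
$p_{\max}\ge1-\e^{-nf}$. The exponent $f>0$ is an explicit function of $d_B$,
$d_C$ and the distance from $(R_B,R_C)$ to $\Cent$.

\medskip
Appendix~\ref{app:avg} shows, in addition, that both results hold with
$p_{\mathrm{avg}}$ in place of $p_{\max}$.

\medskip
\textbf{Proof Ingredients:} We smooth a decoding test $T$ by applying
$Y\mapsto Y+\lambda\Tr[Y]\,\I$ at every site, and call the result $G$. By
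Lemma~\ref{lemm:matrix}, each smoothing step lets us project, at no cost, onto a
purification of the channel output at that site. After $n$ steps we have
$G^\lambda\ge\Tr[\rho T]\,\proj{\psi}$, where $\psi$ purifies the whole output
$\rho$. Together with \eqref{eq:var}, this gives the Fano-type inequality.

\section{Second-Order Fano-type Inequality}\label{sec:Fano}

\begin{theo}[Second-order Fano-type inequality]\label{theo:Fano}
Let $x\mapsto\rho_B^x$ be a c-q channel. Let $(M,X^n)$ be jointly distributed
random variables, and let $B^n$ be in the state
$\rho^{x^n}_{B^n}=\bigotimes_i\rho_B^{x_i}$ when $(M,X^n)=(m,x^n)$. Let
$\{\Pi^m\}$ be a POVM on $B^n$ such that the random variable
$S:=\Tr[\rho^{X^n}_{B^n}\Pi^M]$ is almost surely positive. Then
\begin{equation}\label{eq:Fano1}
H(M|B^n)\le nd_B\lambda+\frac1\lambda\,\E\log\frac1S
\qquad\text{for all }\lambda\in(0,1).
\end{equation}
In particular, if $\E\log(1/S)\le L$ for some $L>0$, then
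\begin{equation}\label{eq:Fano2}
H(M|B^n)\le2\sqrt{nd_BL}+L.
\end{equation}
\end{theo}

\begin{remark}
Take $M$ uniform, $X^n=x^n(M,K)$ with $K$ independent of $M$, and
$L=\log\frac1{1-\eps}$. The hypothesis of \eqref{eq:Fano2} is then the geometric
average error criterion of \cite{LHV18,CDR19}, and
$H(M|B^n)=\log|\cM|-I(M;B^n)$. This case is \cite[Theorem~3]{CDR19}.
\end{remark}

The proof uses two lemmas.

\begin{lemm}[A matrix inequality]\label{lemm:matrix}
Let $A\ge0$, let $P$ be an orthogonal projection, and let $\lambda\in(0,1)$. If
$G\ge A+\lambda PAP$, then $G^\lambda\ge PA^\lambda P$.
\end{lemm}

\begin{proof}
We may assume $A,G>0$: otherwise replace them by $A+\delta\I$ and $G+2\delta\I$,
and let $\delta\downarrow0$. For $0\le\re z\le1$, define
\[
V(z):=P+\frac{z-\lambda}{z+\lambda}\,(\I-P),\qquad
F(z):=G^{-z/2}\,V(z)\,A^{z/2}.
\]
The function $F$ is bounded on this strip and holomorphic in a neighbourhood
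of it.

If $\re z=0$, all three factors of $F(z)$ are unitary, so $\|F(z)\|=1$.

If $\re z=1$, write $V(z)=a\,\I+b\sqrt\lambda\,P$ with
$a=\frac{z-\lambda}{z+\lambda}$ and $b=\frac{2\sqrt\lambda}{z+\lambda}$. Since
$|z+\lambda|^2-|z-\lambda|^2=4\lambda$, we have $|a|^2+|b|^2=1$. By the
Cauchy--Schwarz inequality, every vector $u$ satisfies
\[
\|A^{1/2}V(z)^\dagger u\|^2\le\|A^{1/2}u\|^2+\lambda\|A^{1/2}Pu\|^2
\le\langle u|G|u\rangle .
\]
Thus $V(z)AV(z)^\dagger\le G$, and so
$F(z)F(z)^\dagger=G^{-z/2}V(z)AV(z)^\dagger G^{-\bar z/2}\le\I$.

The three-lines theorem now gives $\|F(\lambda)\|\le1$. Since $V(\lambda)=P$,
this says that $G^{-\lambda/2}PA^\lambda PG^{-\lambda/2}\le\I$.
\end{proof}

For $\lambda\in(0,1)$, define a completely positive map on the operators on
$\cH_B$ by
\[
\Psi(Y):=Y+\lambda\Tr[Y]\,\I .
\]
Up to normalization, this is the smoothing map of \cite{CDR19}. It does not
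depend on any state.

\begin{lemm}[Smoothed tests]\label{lemm:smooth}
Let $\rho=\rho_1\otimes\cdots\otimes\rho_n$ be a product state of $B^n$, and let
$0\le T\le\I$ satisfy $\Tr[\rho T]>0$. Then $G:=\Psi^{\otimes n}(T)$ is positive
definite, and
\[
\Tr[\rho\log G]\ge\frac1\lambda\log\Tr[\rho T].
\]
\end{lemm}

\begin{proof}
Put $T_0=T$ and $T_i=T_{i-1}+\lambda\,\I_{B_i}\otimes\Tr_{B_i}[T_{i-1}]$. These
operators are positive semi-definite, and $G=T_n\ge\lambda^n\Tr[T]\,\I>0$.

Let $|\psi_i\rangle_{B_iE_i}$ purify $\rho_i$, and put
$|\psi\rangle=\bigotimes_i|\psi_i\rangle$. From now on, all operators act on
$B^nE^n$. Since $\rho_i\le\I$, the projection $P_i=\proj{\psi_i}$ satisfies
\[
P_iT_{i-1}P_i=\proj{\psi_i}\otimes\Tr_{B_i}[\rho_iT_{i-1}]
\le\I_{B_iE_i}\otimes\Tr_{B_i}[T_{i-1}].
\]
Hence $T_i\ge T_{i-1}+\lambda P_iT_{i-1}P_i$, and Lemma~\ref{lemm:matrix} gives
$T_i^\lambda\ge P_iT_{i-1}^\lambda P_i$. We chain these $n$ inequalities and use
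$P_1\cdots P_n=\proj\psi$ and $T^\lambda\ge T$:
\[
G^\lambda\ge P_n\cdots P_1\,T^\lambda\,P_1\cdots P_n\ge\Tr[\rho T]\,\proj\psi .
\]
So the rank-one operator $\Tr[\rho T]\,G^{-\lambda/2}\proj\psi G^{-\lambda/2}$
is at most $\I$. Its trace $\Tr[\rho T]\Tr[\rho G^{-\lambda}]$ is therefore at
most $1$. Jensen's inequality in an eigenbasis of $G$ now gives
\[
-\lambda\Tr[\rho\log G]\le\log\Tr[\rho G^{-\lambda}]\le-\log\Tr[\rho T].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:Fano}]
Let $m$ range over the values of $M$ with probability $p_m>0$, and put
$G_m:=\Psi^{\otimes n}(\Pi^m)>0$. Then
\begin{equation}\label{eq:sum}
\sum_mG_m\le\Psi^{\otimes n}(\I)=(1+\lambda d_B)^n\,\I\le\e^{nd_B\lambda}\,\I .
\end{equation}
Let $\rho^m=\E[\rho^{X^n}_{B^n}\mid M=m]$ and $\bar\rho=\sum_mp_m\rho^m$, so
that $I(M;B^n)=\sum_mp_mD(\rho^m\|\bar\rho)$. Then
\begin{align*}
H(M|B^n)&=\sum_mp_m\Big(\log\frac1{p_m}-D(\rho^m\|\bar\rho)\Big)\\
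&\le\sum_mp_m\log\frac{\Tr[\bar\rho\,G_m]}{p_m}
   -\E\Tr\big[\rho^{X^n}_{B^n}\log G_M\big]\\
&\le\log\sum_m\Tr[\bar\rho\,G_m]+\frac1\lambda\,\E\log\frac1S .
\end{align*}
The first inequality is \eqref{eq:var}. The second uses the concavity of the
logarithm, and Lemma~\ref{lemm:smooth} for each value of $(M,X^n)$. Now
\eqref{eq:sum} gives \eqref{eq:Fano1}. For \eqref{eq:Fano2}, choose
\begin{equation}\label{eq:lambda}
\lambda=\frac{\sqrt L}{\sqrt L+\sqrt{nd_B}},\qquad\text{so that}\qquad
nd_B\lambda+\frac L\lambda\le2\sqrt{nd_BL}+L .
\end{equation}
This completes the proof.
\end{proof}

The next two remarks are not needed in what follows.

\begin{remark}
Lemma~\ref{lemm:matrix} resembles Hansen's inequality
$PA^\lambda P\le(PAP)^\lambda$ \cite{Han80}. Combined with operator
monotonicity, that inequality gives only
$G^\lambda\ge\lambda^\lambda PA^\lambda P$, which would add $n\log(1/\lambda)$
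to \eqref{eq:Fano1}. The summand $A$ in the hypothesis on $G$ is what removes
the factor $\lambda^\lambda$.
\end{remark}

\begin{remark}\label{rem:RHC}
Lemma~\ref{lemm:smooth} takes the place of the inequality
$\|\Phi_t(Y)\|_{p,\sigma}\ge\|Y\|_{q,\sigma}$ of \cite[Theorem~2]{CDR19}, which
is applied there with $p<0<q$. For one site,
$\Phi_t(Y)=\e^{-t}Y+(1-\e^{-t})\Tr[\sigma Y]\,\I$. A variant of Wu's example
\cite[Remark~5.4]{Wu26} shows that the inequality fails for this semigroup. For
the qubit state $\sigma=\proj0$ and $p<0<q$, the weighted norms of \cite{CDR19}
are $\|Y\|_{q,\sigma}=\langle0|Y|0\rangle$ and
$\|Y\|_{p,\sigma}=\langle0|Y^{-1}|0\rangle^{-1}$. For
$Y=\I+\frac12(|0\rangle\langle1|+|1\rangle\langle0|)$ and every $t\geq0$, we get
\[
\|\Phi_t(Y)\|_{p,\sigma}=1-\tfrac14\e^{-2t}<1=\|Y\|_{q,\sigma}.
\]
For fixed $p,q,t$, the strict inequality persists for nearby full-rank $\sigma$.
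Theorem~\ref{theo:Fano} shows that the Fano-type inequality of \cite{CDR19} is
nevertheless correct.
\end{remark}

\section{Second-Order Strong Converse Bound for the Broadcast Channel}
\label{sec:DBC}

We now apply Theorem~\ref{theo:Fano} to each of the two receivers.

\begin{theo}[Second-order strong converse bound, {\cite[Theorem~4]{CDR19}}]
\label{theo:main}
Let $\eps\in(0,1)$. For every $(n,R_B,R_C,\eps)$ code for a c-q DBC, there is a
state $\omega$ of the form \eqref{eq:omega} such that
\begin{align*}
R_B&\le I(X;B|U)_\omega+2\sqrt{\frac{d_B}n\log\frac1{1-\eps}}
   +\frac1n\log\frac1{1-\eps},\\
R_C&\le I(U;C)_\omega+2\sqrt{\frac{d_C}n\log\frac1{1-\eps}}
   +\frac1n\log\frac1{1-\eps}.
\end{align*}
\end{theo}

\begin{remark}
As in \cite{YHD11,CDR19}, a common message of rate $R$ can be counted as part of
Charlie's message, with Bob discarding his estimate of it. This does not
increase the error, so the theorem then holds with $R+R_C$ in place of $R_C$.
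\end{remark}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Draw the messages $(M,K)$ from any joint distribution, and send $X^n=x^n(M,K)$.
The usual single-letterization, proved in Appendix~\ref{app:single}, gives one
state $\omega$ of the form \eqref{eq:omega} with
\begin{equation}\label{eq:single}
I(M;B^n|K)=nI(X;B|U)_\omega,\qquad I(K;C^n)\le nI(U;C)_\omega .
\end{equation}
Since $H(M|KB^n)\le H(M|B^n)$, it follows that
\begin{equation}\label{eq:weak}
\begin{split}
H(M|K)&\le nI(X;B|U)_\omega+H(M|B^n),\\
H(K)&\le nI(U;C)_\omega+H(K|C^n).
\end{split}
\end{equation}
Now take $(M,K)$ uniform. The left-hand sides are then $\log|\cM|\ge nR_B$ and
$\log|\cK|\ge nR_C$. Given $(m,k)$, each receiver decodes correctly with
probability at least $s(m,k)\ge1-\eps$. Hence \eqref{eq:Fano2}, with
$L=\log\frac1{1-\eps}$, applies to both $H(M|B^n)$ and $H(K|C^n)$. Dividing by
$n$ proves the theorem.
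\end{proof}

Let $\eta$ denote the distance from $(R_B,R_C)$ to the closed set $\Cent$ in the
maximum norm, and put $c=\sqrt{d_B}+\sqrt{d_C}$. For the state $\omega$ of
Theorem~\ref{theo:main}, the point
$\big(\min\{R_B,I(X;B|U)_\omega\},\,\min\{R_C,I(U;C)_\omega\}\big)$ lies in
$\Cent$. So every $(n,R_B,R_C,\eps)$ code with $\eps\in(0,1)$ satisfies
\begin{equation}\label{eq:dist}
\eta\le2cy+y^2,\qquad\text{where }y=\sqrt{\frac1n\log\frac1{1-\eps}} .
\end{equation}
Both corollaries follow from this inequality.

\begin{coro}[Strong converse property]\label{coro:sc}
For every c-q DBC and every $\eps\in(0,1)$, we have $\cC(\eps)\subseteq\Cent$.
\end{coro}

\begin{proof}
Suppose that a sequence of $(n,R_B,R_C)$ codes has $\limsup p_{\max}\le\eps$.
For large $n$, apply \eqref{eq:dist} with $(1+\eps)/2$ in place of $\eps$.
Letting $n\to\infty$ gives $\eta=0$. The claim follows because $\Cent$ is
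closed.
\end{proof}

\begin{coro}[Exponential strong converse]\label{coro:exp}
For a c-q DBC, let $(R_B,R_C)\notin\Cent$ be a non-negative pair, and let
$\eta>0$ be its distance from $\Cent$ in the maximum norm. For every $n$, every
$(n,R_B,R_C)$ code satisfies $p_{\max}\ge1-\e^{-nf}$, where
\[
f=\Big(\sqrt{\big(\sqrt{d_B}+\sqrt{d_C}\big)^2+\eta}
   -\sqrt{d_B}-\sqrt{d_C}\Big)^2>0 .
\]
\end{coro}

\begin{proof}
We may assume $p_{\max}<1$. For $\eps\in(p_{\max},1)$, inequality
\eqref{eq:dist} gives $y\ge\sqrt{c^2+\eta}-c=\sqrt f$, that is,
$1-\eps\le\e^{-nf}$. Let $\eps\downarrow p_{\max}$.
\end{proof}

\appendix

\section{Proof of the Single-Letter Bounds}\label{app:single}

We prove \eqref{eq:single} using the auxiliary system of \cite{Gal74,YHD11}. Let
$\pi$ be the distribution of $(M,K)$. The channel output is a product state for
each $(m,k)$, so the state of $KB^{i-1}X_iB_iC_i$ is
\[
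\omega_i=\sum_x\tau_i^x\otimes\proj x\otimes\rho^x_{BC},\qquad
\tau_i^x:=\sum_{(m,k):\,x_i(m,k)=x}\pi(m,k)\,\proj k\otimes
\bigotimes_{j<i}\rho_B^{x_j(m,k)} .
\]
Put $\cH_U=\bigoplus_{i=1}^n\cH_K\otimes\cH_B^{\otimes(i-1)}$ and
$\omega=\bigoplus_{i=1}^n\frac1n\omega_i$. This state has the form
\eqref{eq:omega}, with $p(x)\rho_U^x=\bigoplus_i\frac1n\tau_i^x$.

The system $U$ records the index $i$. The chain rule and the product form of the
outputs therefore give
\begin{align*}
H(B^n|K)&=\sum_iH(B_i|KB^{i-1})=nH(B|U)_\omega,\\
H(B^n|MK)&=\sum_i\E\,H\big(\rho_B^{X_i}\big)=nH(B|UX)_\omega .
\end{align*}
Subtracting proves the identity in \eqref{eq:single}.

By degradedness, $\cN^{\otimes(i-1)}$ maps the state of $KB^{i-1}C_i$ to that of
$KC^{i-1}C_i$. Data processing gives
\[
H(C^n|K)=\sum_iH(C_i|KC^{i-1})\ge\sum_iH(C_i|KB^{i-1})=nH(C|U)_\omega .
\]
Subadditivity and concavity give $H(C^n)\le\sum_iH(C_i)\le nH(C)_\omega$.
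Subtracting proves the inequality in \eqref{eq:single}. \qed

\section{The Average Error Criterion}\label{app:avg}

Inequalities \eqref{eq:Fano1} and \eqref{eq:weak} allow non-uniform messages. We
can therefore condition the messages on correct decoding, a familiar change of
measure in classical strong converses (see, e.g., \cite{TW20}).

\begin{theo}\label{theo:avg}
Let $\eps\in(0,1)$. The conclusion of Theorem~\ref{theo:main} holds for every
$(n,R_B,R_C)$ code for a c-q DBC with $p_{\mathrm{avg}}\le\eps$. Consequently,
Corollaries~\ref{coro:sc} and~\ref{coro:exp} hold under the average error
criterion.
\end{theo}

\begin{proof}
Put $L=\log\frac1{1-\eps}$, and draw $(M,K)$ from the distribution
\[
\pi(m,k)=\frac{s(m,k)}{(1-p_{\mathrm{avg}})\,|\cM||\cK|}.
\]
Let $\Delta=\log(|\cM||\cK|)-H(MK)\ge0$. Taking logarithms in the definition of
$\pi$ and averaging gives
\[
\E\log\frac1{s(M,K)}=\log\frac1{1-p_{\mathrm{avg}}}-\Delta\le L-\Delta .
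\]
In the sum $H(MK)=H(M|K)+H(K)$, the two terms are at most $\log|\cM|$ and
$\log|\cK|$. Hence $\log|\cM|\le H(M|K)+\Delta$ and $\log|\cK|\le H(K)+\Delta$.
By \eqref{eq:weak} and \eqref{eq:Fano1}, for every $\lambda\in(0,1)$,
\[
nR_B-nI(X;B|U)_\omega\le\Delta+nd_B\lambda+\frac{L-\Delta}\lambda
\le nd_B\lambda+\frac L\lambda .
\]
The same bound, with $d_C$ in place of $d_B$, holds for $nR_C-nI(U;C)_\omega$.
Choosing $\lambda$ for each receiver as in \eqref{eq:lambda} proves the first
claim. Inequality \eqref{eq:dist} and the corollaries follow as before.
\end{proof}

\end{document}
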